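# Federated Dropout: Convergence without Approximation and the Minimax Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Federated Dropout, each device trains a subnet that keeps a fraction $1-\gamma$ of the $d$ model weights. Xie *et al.* derived convergence to a stationary point for losses whose Hessian has Frobenius norm at most $A$, but their derivation discards a Taylor remainder. We remove this approximation and determine the best accuracy that subnet training can reach. For the unmodified algorithm, we prove an $O(T^{-1/2})$ rate up to an error floor governed by the $\ell_4$ norm of the weights. We then consider all protocols whose subnets contain at most $s=(1-\gamma)d$ weights. For $L$-smooth nonconvex losses with initial gap $\Delta$ and initial norm $G$, the smallest achievable worst-case squared gradient norm is, up to absolute constants,

$$\min\{L\Delta,\ \Lambda\Delta+\Lambda^2G^2\},\qquad \Lambda=\min\Big\{L\sqrt\gamma,\ \frac{A}{\sqrt s\,\ln(1/\gamma)}\Big\}.$$

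The protocol attaining this floor needs neither bounded iterates nor similar local data. In particular, with the other parameters fixed, the floor vanishes as the model grows if and only if $s/d^{2/3}\to\infty$.

**Index Terms.** Federated learning, dropout, subnet training, nonconvex optimization, minimax lower bound.

## I. Introduction

Edge devices often cannot store, transmit or differentiate the model that they are meant to train. Federated Dropout (FedDrop) gives each device a random subnet instead [1], [2]. The saving per round is immediate. The cost is harder to quantify, because a gradient evaluated at a subnet is a biased estimate of the gradient of the full model.

Xie *et al.* [3] studied this cost under a Frobenius bound $A$ on the Hessian and a bound $G$ on all iterates. For $K$ devices with a common dropout rate and $|\mathcal D|$ samples in total, their main theorem bounds the average squared gradient norm by

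$$\frac1{\sqrt T}\Big(9L\Delta+\frac{2K\sigma^2}{|\mathcal D|}+A^2G^2\frac{\gamma}{1-\gamma}\Big).\tag{1}$$

They assume that the dropout rate is small enough to linearize the gradient, and the linearization removes the bias. Thus (1) is not a guarantee at a fixed $\gamma>0$.

Analyses that retain the bias fall into three categories. The first proves convergence to a neighborhood. Zhou *et al.* [4] obtain a floor proportional to $L^2\delta^2$ times the average squared norm of the iterates, where $\delta^2$ is the relative squared pruning error. Deng *et al.* [5] obtain a floor proportional to $\gamma d$. Shulgin and Richtárik [6] exhibit an irreducible error for a particular method on quadratics. The second category changes the target to the mask-averaged loss [5], [7]. The third treats particular architectures. For instance, Maass and Chizat [8] show that the bias of dropout disappears in large ResNets over a fixed training horizon.

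The general floors in [4], [5] do not decrease with the model size, and the negative result in [6] concerns one algorithm. To our knowledge, the best accuracy over all subnet protocols has not been determined. We contribute the following.

- **Convergence analysis without linearization:** We prove an $\ell_4$ bound on the gradient error caused by dropout. It gives a rigorous counterpart of (1) at every dropout rate. For evenly spread weights and a fixed rate, the floor is $O(LAG^2/\sqrt d)$, compared with $O(L^2G^2)$ from smoothness alone (Theorem 1).

- **Optimal subnet generation:** We give a protocol with floor $O(\Lambda\Delta+\Lambda^2G^2)$, where $G$ bounds only the initial model. It dispenses with the small dropout rate, the bounded iterates and the identical local gradients assumed in [3] (Theorem 2).

- **Matching converse:** No protocol can improve on $\min\{L\Delta,\Lambda\Delta+\Lambda^2G^2\}$ by more than an absolute constant, at any dimension or dropout rate (Theorem 3).

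Section II describes the model. Section III analyzes FedDrop and poses the minimax problem, Section IV solves it, and Section V concludes. The paper is theoretical and reports no experiments.

## II. System Model

### A. Federated Learning Model

Device $k\in\{1,\dots,K\}$ has a dataset $\mathcal D_k$ and a loss $f_k:\mathbb R^d\to\mathbb R$. With $|\mathcal D|=\sum_k|\mathcal D_k|$ and $p_k=|\mathcal D_k|/|\mathcal D|$, the loss of the full model is

$$F(w)=\sum_{k=1}^Kp_kf_k(w).$$

A stochastic gradient of $f_k$ at $x$ is written $\tilde g_k(x)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

### B. FedDrop Framework

In round $t$, device $k$ has a prescribed dropout rate $\gamma_{k,t}\le\theta<1$. Its mask $m_k$ has independent entries, equal to $0$ with probability $\gamma_{k,t}$ and to $1/(1-\gamma_{k,t})$ otherwise. Masks are independent across devices and rounds. Each device back-propagates through its subnet, and the server aggregates the zero-padded results:

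$$w^{(t+1)}=w^{(t)}-\eta\sum_kp_k\hat g_k,\qquad \hat g_k=m_k\circ\tilde g_k(m_k\circ w^{(t)}).\tag{2}$$

### C. General Subnet Protocols

Fix an integer $1\le s<d$, and put $n=d-s$ and $\gamma=n/d$. A *protocol with dropout rate $\gamma$* works as follows. In each round, the server chooses for each device a set $S$ of at most $s$ coordinates and a vector $x$ that vanishes outside $S$. The device returns the entries of $\tilde g_k(x)$ indexed by $S$. The choices may be adaptive and randomized. After $T$ rounds, the server outputs an arbitrary $\bar w\in\mathbb R^d$.

The size limit holds in every round, as in the fixed-size implementation of FedDrop described in [3]. A limit that held only on average would allow a protocol to run the full model occasionally.

## III. Problem Formulation and Convergence Analysis

We first bound the effect of dropout on the loss and its gradient. We then analyze (2) and formulate the minimax problem.

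### A. Gradient Estimation Error

**Assumption 1 (Bounded Hessian).** Each $f_k$ belongs to the class $\mathcal C$ of $C^2$ functions satisfying $\|\nabla^2f(x)\|\le L$ and $\|\nabla^2f(x)\|_F\le A$ for all $x$, where $0<L\le A$.

The class is convex, so $F\in\mathcal C$. If only the Frobenius bound is known, one may take $L=A$. If only the spectral bound is known, one may take $A=L\sqrt d$.

**Lemma 1.** Let $f\in\mathcal C$ and $X=x_0+\sum_bX_b$. Here $x_0$ is deterministic, and the $X_b$ are independent, finitely valued and supported on pairwise disjoint coordinate sets. Let $X_b'$ be an independent copy of $X_b$, and put

$$w=\mathbb EX,\qquad \nu=\Big(\sum_b\mathbb E\|X_b-X_b'\|^4\Big)^{1/2}.$$

Then

$$|\mathbb Ef(X)-f(w)|\le A\nu/2,\tag{3}$$

$$\mathbb E\|\nabla f(X)-\nabla f(w)\|^2\le9LA\nu.\tag{4}$$

Inequality (3) uses only the Frobenius bound.

*Proof.* Keep the possible values $x_{b,i}$ of each $X_b$ fixed, and let their probabilities $y=(y_{b,i})$ range over a product of simplices. For $c>A/2$, define

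$$W(y)=\sum_b\sum_{i,j}y_{b,i}y_{b,j}\|x_{b,i}-x_{b,j}\|^4,\qquad U(y)=\mathbb E_yf(X)-f(\mathbb E_yX)-c\sqrt{W(y)}.$$

Suppose that $U$ has a positive maximum at $y$. Then $W(y)>0$, since otherwise $X$ is deterministic and $U(y)=0$. Let $H=\nabla^2f(\mathbb E_yX)$.

For each block that is not deterministic under $y$, choose two values $x_{b,i},x_{b,j}$ of positive probability at maximal distance $\delta_b$. Put $z_b=(x_{b,i}-x_{b,j})/\delta_b$. Move probability $t$ from $j$ to $i$, which is feasible for small $t$ of either sign. Along this line, $\mathbb E_yf(X)$ is affine, $W''=-4\delta_b^4$, and $(\sqrt W)''\le W''/(2\sqrt W)$. Hence

$$0\ge U''\ge-\delta_b^2\,z_b^\top Hz_b+2c\,\delta_b^4/\sqrt W.$$

The $z_b$ are orthonormal and $W\le\sum_b\delta_b^4$, so

$$A^2\ge\sum_b(z_b^\top Hz_b)^2\ge4c^2\sum_b\delta_b^4/W\ge4c^2.$$

This contradiction shows that $U\le0$. Letting $c\downarrow A/2$ and repeating the argument for $-f$ proves (3).

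For (4), we use a sup-convolution [9]. Put

$$h(x)=f(x)-f(w)-\langle\nabla f(w),x-w\rangle,\qquad u(x)=\max_z\{h(z)-L\|z-x\|^2\}.$$

The maximand is strongly concave, and its maximizer $z(x)$ solves $\nabla h(z)=2L(z-x)$. By the implicit function theorem, $u$ is $C^2$ with $\nabla^2u(x)=H_z(I-H_z/(2L))^{-1}$, where $H_z=\nabla^2f(z(x))$. Therefore $\|\nabla^2(u-h)\|_F\le3A$. Smoothness gives $u(w)=h(w)=0$ and

$$u(x)-h(x)\ge\max_v\Big\{\langle\nabla h(x),v\rangle-\frac{3L}2\|v\|^2\Big\}=\frac{\|\nabla h(x)\|^2}{6L}.$$

Applying (3) to $u-h$ proves (4). ∎

For $X=m\circ w$ with dropout rate $\gamma$, we have $\nu^2=2\gamma(1-\gamma)^{-3}\|w\|_4^4$. Combining (4) with the Lipschitz bound on $\nabla f$ gives

$$\mathbb E\|\nabla f(m\circ w)-\nabla f(w)\|^2\le\varepsilon(\gamma,w):=\min\Big\{\frac{L^2\gamma\|w\|^2}{1-\gamma},\ \frac{13LA\sqrt\gamma\,\|w\|_4^2}{(1-\gamma)^{3/2}}\Big\}.\tag{5}$$

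### B. Convergence Analysis

**Assumption 2 (Initial Model).** $F(w^{(0)})-\inf F\le\Delta$ and $\|w^{(0)}\|\le G$, where $\Delta,G>0$.

**Assumption 3 (Variance Bound).** Each evaluation at $x$ is a fresh, independent draw of $\tilde g_k(x)$, with mean $\nabla f_k(x)$ and $\mathbb E\|\tilde g_k(x)-\nabla f_k(x)\|^2\le\sigma^2/|\mathcal D_k|$.

In this subsection only, we also suppose that $\|\nabla f_k-\nabla F\|\le\zeta$ everywhere. The setting of [3] has $\zeta=0$. Define

$$V=\frac{\sigma^2}{(1-\theta)^2|\mathcal D|}+\frac{4\theta\zeta^2}{1-\theta}\sum_kp_k^2,\qquad \beta_t=\sum_kp_k\frac{\varepsilon(\gamma_{k,t},w^{(t)})}{1-\gamma_{k,t}}.$$

**Lemma 2.** If $\eta\le(1-\theta)/(8L)$, then, conditionally on $w^{(t)}$,

$$\mathbb EF(w^{(t+1)})-F(w^{(t)})\le-\frac\eta4\|\nabla F(w^{(t)})\|^2+\frac{L\eta^2}2V+\frac{5\eta}8\beta_t.$$

*Proof.* See Appendix A. ∎

**Theorem 1.** With $\eta=\min\{(1-\theta)/(8L),\sqrt{2\Delta/(LVT)}\}$, the iterates (2) satisfy

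$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^{(t)})\|^2\le6\sqrt{\frac{L\Delta V}T}+\frac{32L\Delta}{(1-\theta)T}+\frac5{2T}\sum_{t=0}^{T-1}\mathbb E\beta_t.\tag{6}$$

*Proof.* Summing Lemma 2 over $t$ bounds the left side by $4\Delta/(\eta T)+2L\eta V$ plus the last term of (6). Substituting $\eta$ gives the result. ∎

The factor $K$ in (1) is absent from (6), and no remainder has been discarded. If the iterates are evenly spread, so that $\mathbb E\|w^{(t)}\|_4^2=O(G^2/\sqrt d)$, the floor is $O(LAG^2/\sqrt d)$ for fixed $\theta$. The proof also covers the estimator without the outer mask in (2), which is the one expanded in [3].

### C. Problem Formulation

The floor in (6) still depends on the trajectory, and another way of generating subnets might do better. We therefore study

$$\mathcal E^\star=\lim_{T\to\infty}\ \inf_{\text{protocols}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla F(\bar w)\|^2.$$

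The infimum is over $T$-round protocols with dropout rate $\gamma$, and the supremum is over instances satisfying Assumptions 1–3. The protocol knows $w^{(0)}$ and the constants in these assumptions. The limit exists because additional rounds can be ignored. Smoothness gives $\|\nabla F(w^{(0)})\|^2\le2L\Delta$, so $\mathcal E^\star\le2L\Delta$.

## IV. Optimal Subnet Generation

The answer depends on the parameter

$$\Lambda=\min\Big\{L\sqrt\gamma,\ \frac A{\sqrt s\,\ln(1/\gamma)}\Big\}.\tag{7}$$

### A. Dropout Rules

Call $x$ *admissible* if it has at most $s/2$ nonzero entries or at least $2n$ zero entries. At such a point, the server can collect every gradient coordinate within $M=\lceil2d/s\rceil\le3/(1-\gamma)$ rounds. In the first case, it adds up to $\lceil s/2\rceil$ coordinates at a time to the support of $x$. In the second case, it uses two rounds that omit disjoint sets of $n$ zero entries.

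We call this procedure a *sweep*. Recording each coordinate once per device and averaging with weights $p_k$ gives an unbiased estimate of $\nabla F(x)$. Its variance is at most $\sum_kp_k^2\sigma^2/|\mathcal D_k|=\sigma^2/|\mathcal D|$.

After a gradient step, the server must make the model admissible again. We charge the resulting increase in loss to a potential.

**Definition 1.** Let $\mathcal B=\{y:\|y\|_1\le\sqrt d\}$. A *$\lambda$-rule* maps each $y\in\mathcal B$ to a random admissible $X$ with $\|X\|_1\le\|y\|_1$, such that

$$\mathbb E[f(X)+P(X)]\le f(y)+P(y)\qquad\text{for all }f\in\mathcal C.\tag{8}$$

Here $P:\mathbb R^d\to[0,\infty)$ is a fixed $\lambda$-Lipschitz function that is nondecreasing in each $|x_j|$ and at most $\lambda$ on $\mathcal B$.

A rule does not depend on $f$, so applying it requires no communication.

**Lemma 3.** A $\lambda$-rule exists in each of the following cases:

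- (a) $\gamma\le1/8$ and $\lambda=3L\sqrt\gamma$;
- (b) $s\ge8$ and $\lambda=46Ad/s^{3/2}$;
- (c) $\gamma\le1/216$ and $\lambda=2310A/(\sqrt d\,\ln(1/\gamma))$.

Consequently, a $2310\Lambda$-rule exists whenever $\Lambda<L/17$.

*Proof.* See Appendix B. ∎

Rules (a) and (b) exchange magnitude within pairs of weights, as in dependent rounding [10]. Rule (b) is a random walk that freezes coordinates at a boundary. This idea is used in the edge walk of Lovett and Meka [11], which has been applied to weight quantization [12]. The potential for (b) is the minimax concave penalty [13]. The gain has a simple source: moving $b$ pairs by $h$ raises the loss by $O(A\sqrt b\,h^2)$, whereas the potential falls in proportion to $bh^2$.

Rule (c) builds on the fact that second-order optimality under a concave penalty forces sparsity [14]. It is obtained from a minimax theorem, a device also used for sparsification in [15].

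### B. Proposed Protocol

For $\|y\|_1\le R\sqrt d$, let $\mathrm{Drop}_R(y)$ be $R$ times the output of the rule on $y/R$. The protocol sparsifies the iterate itself, as in gradient descent with compressed iterates [16]. It also uses gradients of currently zero weights, as in dynamic sparse training [17].

> **Algorithm 1: Subnet Training with a Dropout Rule**
>
> **Input:** a $\lambda$-rule and positive integers $N,B$.
>
> 1. Set $\eta=\min\{1/(2L),1/(16\lambda N)\}$, $R_0=G$ and $x_0=\mathrm{Drop}_{R_0}(w^{(0)})$.
> 2. For $i=0,\dots,N-1$:
>    - let $v_i$ be the average of $B$ sweeps at $x_i$;
>    - set $R_{i+1}=R_i+\eta\|v_i\|$ and $x_{i+1}=\mathrm{Drop}_{R_{i+1}}(x_i-\eta v_i)$.
>
> **Output:** $\bar w$ drawn uniformly from $x_0,\dots,x_{N-1}$.

Since $\|v_i\|_1\le\sqrt d\|v_i\|$, induction shows that every call to $\mathrm{Drop}$ is well defined. The algorithm uses at most $NBM$ rounds.

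**Theorem 2.** Let Assumptions 1–3 hold, and put $\Delta'=\Delta+\Lambda G^2$. For all $1\le s<d$ and $T\ge1$, there is a $T$-round protocol with dropout rate $\gamma$ such that

$$\mathbb E\|\nabla F(\bar w)\|^2\le C\Bigg[\sqrt{\frac{L\Delta'\sigma^2}{(1-\gamma)|\mathcal D|T}}+\frac{L\Delta'}{(1-\gamma)T}+\Lambda\Delta+\Lambda^2G^2\Bigg],\tag{9}$$

where $C$ is an absolute constant. The protocol is Algorithm 1, except in parameter ranges where returning $w^{(0)}$ already satisfies (9).

*Proof.* See Appendix C. ∎

In the latency model of [3], a round takes time proportional to $1-\gamma$ for a given resource allocation. Thus (9) depends on $T$ only through the total latency.

### C. Converse

**Theorem 3.** There is an absolute constant $c>0$ with the following property. For all $1\le s<d$, $0<L\le A$, $\Delta,G>0$, and every protocol with dropout rate $\gamma$ and any number of rounds, some instance satisfying Assumptions 1–3 has

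$$\mathbb E\|\nabla F(\bar w)\|^2\ge c\min\{L\Delta,\ \Lambda\Delta+\Lambda^2G^2\}.$$

The instance has identical devices and no gradient noise. The bound still holds if devices perform arbitrarily many local steps within their subnets and report loss values and all $d$ partial derivatives.

*Proof.* See Appendix D. ∎

**Corollary 1.** Up to absolute constants,

$$\mathcal E^\star\asymp\min\{L\Delta,\ \Lambda\Delta+\Lambda^2G^2\}.$$

If $L,A,\Delta,G$ are fixed and $d\to\infty$, then $\mathcal E^\star\to0$ if and only if $s/d^{2/3}\to\infty$.

*Proof.* The first statement combines Theorems 2 and 3 with $\mathcal E^\star\le2L\Delta$. Since $\ln(1/\gamma)\ge s/d$, we have $\Lambda\le Ad/s^{3/2}$. If $s\le d/2$, then $\ln(1/\gamma)\le2s/d$, so $\Lambda\ge\min\{L/\sqrt2,\,Ad/(2s^{3/2})\}$. These two bounds give the second statement. ∎

**Remark 1 (Special Cases).** The zero limit suggested by (1) is unattainable in the worst case for any fixed $s<d$. However, at a fixed dropout rate and with $L,A,\Delta,G$ fixed, the optimal floor decays exactly as $d^{-1/2}$. Under smoothness alone, that is, $A=L\sqrt d$, we have $\Lambda=L\sqrt\gamma$, and the floor is of order $\min\{L\Delta,\ L\Delta\sqrt\gamma+L^2G^2\gamma\}$.

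**Remark 2 (Unequal Devices).** If the local losses coincide but the dropout rates differ, Corollary 1 holds with $\gamma=\min_k\gamma_k$. The upper bound uses the strongest device alone, and the converse is unchanged.

## V. Conclusion

We replaced the linearized analysis of FedDrop by a rigorous one and determined the minimax error floor of subnet training up to absolute constants. A Frobenius bound on the Hessian makes this floor decrease with the model size, with a threshold at $d^{2/3}$ weights per subnet.

Several points remain open. The constants are not optimized, and we do not claim that the $T$-dependent terms in (9) are optimal. Rules (a) and (b) run in expected polynomial time and give (9) with $\min\{L\sqrt\gamma,Ad/s^{3/2}\}$ in place of $\Lambda$. Rule (c), which is needed only for the logarithmic gain as $\gamma\to0$, is not constructive. Finally, the benefit for a given architecture depends on how $L$, $A$, $\Delta$ and $G$ grow with its size.

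## Appendix A: Proof of Lemma 2

We follow the usual descent argument for biased stochastic gradients [18]. Write $w=w^{(t)}$, $g=\nabla F(w)$, $q_k=1-\gamma_{k,t}$ and $\varepsilon_k=\varepsilon(\gamma_{k,t},w)$. Decompose

$$\hat g_k-\nabla f_k(w)=(m_k-\mathbf 1)\circ\nabla f_k(w)+m_k\circ e_k+m_k\circ\xi_k,$$

where $e_k=\nabla f_k(m_k\circ w)-\nabla f_k(w)$ and the sampling noise $\xi_k$ is centered given $m_k$. By (5), $\mathbb E\|e_k\|^2\le\varepsilon_k$.

Let $v=\sum_kp_k\hat g_k$. The Cauchy–Schwarz inequality in each coordinate gives $\|\mathbb E[m_k\circ e_k]\|^2\le\varepsilon_k/q_k$. By Jensen's inequality, $\|\mathbb Ev-g\|^2\le\beta_t$. Moreover,

$$\mathbb E\|\hat g_k-\nabla f_k(w)\|^2\le\frac{2(1-q_k)}{q_k}\|\nabla f_k(w)\|^2+\frac{2\varepsilon_k+\sigma^2/|\mathcal D_k|}{q_k^2}.$$

Independence across devices and $\|\nabla f_k(w)\|^2\le2\|g\|^2+2\zeta^2$ now yield

$$\mathbb E\|v-\mathbb Ev\|^2\le\frac{4\|g\|^2+2\beta_t}{1-\theta}+V.$$

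By smoothness and the identity $-2\langle g,\mathbb Ev\rangle=\|\mathbb Ev-g\|^2-\|g\|^2-\|\mathbb Ev\|^2$,

$$\mathbb EF(w-\eta v)-F(w)\le-\frac\eta2\|g\|^2+\frac\eta2\beta_t-\frac\eta2(1-L\eta)\|\mathbb Ev\|^2+\frac{L\eta^2}2\mathbb E\|v-\mathbb Ev\|^2.$$

Inserting the variance bound and $L\eta\le(1-\theta)/8$ proves the lemma. ∎

## Appendix B: Proof of Lemma 3

### Case (a)

Pair each of the $2n$ smallest-magnitude coordinates of $y$ with one of the next $2n$. In a pair $(i,j)$, give the total magnitude $|y_i|+|y_j|$ to coordinate $i$ with probability $|y_i|/(|y_i|+|y_j|)$, and to coordinate $j$ otherwise. Set the other coordinate to zero. Signs are kept, and pairs of zeros are left alone.

The result $X$ has mean $y$, the same $\ell_1$ norm as $y$, and at least $2n$ zeros. All paired magnitudes are at most $\|y\|_1/(d-4n+1)\le2/\sqrt d$.

Let $P(x)$ be $2L/\sqrt d$ times the sum of the $2n$ smallest magnitudes of $x$. Then $P(X)=0$ and

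$$\mathbb Ef(X)-f(y)\le\frac L2\mathbb E\|X-y\|^2=L\sum_{\text{pairs}}|y_i||y_j|\le P(y).$$

The function $P$ is monotone in the magnitudes, is $2L\sqrt{2\gamma}$-Lipschitz, and is at most $4L\gamma$ on $\mathcal B$. Both constants are at most $3L\sqrt\gamma$.

### Case (b)

Put $\tau=4\sqrt d/s$, $b=\lfloor s/8\rfloor\ge s/16$, $\mu=A\sqrt{8/b}$, and

$$P(x)=\frac\mu2\sum_j\big[\tau^2-(\tau-|x_j|)_+^2\big].$$

This function is nonnegative and monotone in the magnitudes. Its Lipschitz constant and its maximum on $\mathcal B$ are at most $\mu\tau\sqrt d\le46Ad/s^{3/2}$.

Start from $x=y$, and call coordinate $j$ *free* if $0<|x_j|<\tau$. While at least $2b$ coordinates are free, form $b$ disjoint pairs of free coordinates. Let $h$ be the smallest distance from a paired magnitude to $\{0,\tau\}$. Independently in each pair, change the two magnitudes by $(h,-h)$ or $(-h,h)$ with equal probability.

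Each step is unbiased and preserves $\|x\|_1$. In Lemma 1 it has $\nu^2=32bh^4$, so the mean of $f$ rises by at most $A\sqrt{8b}\,h^2$. The mean of $P$ falls by exactly $\mu bh^2=A\sqrt{8b}\,h^2$. Hence $f+P$ is a bounded supermartingale along the walk.

In each step, some coordinate ceases to be free with probability at least $1/2$, and it never moves again. The walk therefore stops after at most $2d$ steps in expectation, and optional stopping gives (8). At the end, fewer than $2b\le s/4$ coordinates are free, and at most $\sqrt d/\tau=s/4$ have magnitude at least $\tau$. The output is thus admissible.

### Case (c)

*Step 1: the potential.* Put

$$\kappa=\lfloor\log_{216}(1/\gamma)\rfloor,\qquad \ell=\frac1{\kappa\sqrt d},\qquad n_i=18(\kappa+2)4^in\quad(0\le i\le\kappa).$$

Then $\kappa\ge\max\{1,\ln(1/\gamma)/11\}$ and $n_\kappa\le216^\kappa n\le d$. Define

$$\psi(t)=\begin{cases}2t,&t\le0,\\ 2t-t^2/12,&0\le t\le6,\\ t+3,&t\ge6.\end{cases}$$

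This function is $C^1$, increasing, concave and $2$-Lipschitz, with $\psi(6)=9$. Writing $u_j=|x_j|/\ell$, set

$$a_i(x)=\min_{|J|=n_i}\frac1{n_i}\sum_{j\in J}\psi(u_j-i),\qquad Q_i(x)=\sqrt{n_i}\,(a_i(x)-1)_+,$$

$$P(x)=35A\ell^2\big(\|Q(x)\|+\sqrt{n_0}\,a_0(x)\big),\qquad Q=(Q_0,\dots,Q_\kappa).$$

The function $P$ is nonnegative and monotone in the magnitudes, and $P(0)=0$.

To bound its Lipschitz constant, sort the entries of $x-x'$ by decreasing magnitude. Let $\delta_i$ be the Euclidean norm of the entries with ranks in $(n_{i-1},n_i]$, where $n_{-1}=0$. Then

$$\sqrt{n_i}\,|a_i(x)-a_i(x')|\le\frac2\ell\sum_{i'\le i}2^{i'-i}\delta_{i'}.$$

Young's convolution inequality gives $\|Q(x)-Q(x')\|\le4\|x-x'\|/\ell$. The Lipschitz constant of $P$ is therefore at most $210A\ell\le\lambda$.

On $\mathcal B$, the mean of the $u_j$ is at most $\kappa$. Jensen's inequality gives $a_i(x)\le\psi(\kappa-i)=a_i(\mathbf 1/\sqrt d)$. Hence $Q_\kappa(x)=0$ and $P(x)\le P(\mathbf 1/\sqrt d)\le\lambda$ on $\mathcal B$.

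Fix $y\in\mathcal B$ and $f\in\mathcal C$, and let $x$ minimize $f+P$ subject to $\|x\|_1\le\|y\|_1$. Steps 2 and 3 show that $x$ has at least $2n$ zeros. Suppose it does not. After permuting and reflecting coordinates, we may assume $0\le x_1\le\dots\le x_d$.

*Step 2: many coordinates lie where $\psi$ is strictly concave.* Let $I_i=\{j\le n_i:0<u_j-i<6\}$, and call level $i$ *full* if $|I_i|\ge n_i/9$. Put $\alpha=Q/\|Q\|$ if $Q\ne0$, and $\alpha=(1,0,\dots,0)$ otherwise. We claim that

$$\sum_{i\text{ full}}\alpha_i^2\ge5/9.\tag{10}$$

If $Q=0$, then $a_0\le1$. Among the first $n_0$ coordinates, at most $n_0/9$ have $u_j\ge6$, and fewer than $2n\le n_0/9$ vanish. So level $0$ is full.

Now suppose that $Q_i>0$ and level $i$ is not full. Then $i<\kappa$. We must have $u_{n_i}-i\ge6$, since otherwise $a_i\le9|I_i|/n_i<1$. Thus $\psi(u_{n_i}-i)\ge\max\{9,a_i\}$, and

$$a_{i+1}\ge\tfrac14a_i+\tfrac34\psi(u_{n_i}-i)-2\ge\tfrac34a_i+\tfrac14.$$

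It follows that $Q_{i+1}\ge\frac32Q_i$. The levels that are not full therefore contribute at most $\frac49\|Q\|^2$ to $\|Q\|^2$, which proves (10).

*Step 3: second-order optimality.* Let $\mathcal V$ consist of the vectors supported in $\operatorname{supp}x$ that are orthogonal to $\mathbf 1$ and to the $\kappa+1$ vectors $(\psi'(u_j-i)1_{j\le n_i})_j$. For $v\in\mathcal V$ and small $|t|$, the point $x+tv$ is feasible. Taking $J=\{1,\dots,n_i\}$ in the definition of $a_i$ and using concavity gives

$$a_i(x+tv)\le a_i(x)-\frac{t^2}{12\ell^2n_i}\sum_{j\in I_i}v_j^2.$$

In particular, no $a_i$ increases, and entries of $Q$ that vanish remain zero. We use the decrease of $\|Q\|$ if $Q\ne0$, and the decrease of $a_0$ if $Q=0$. In both cases,

$$P(x+tv)\le P(x)-\frac{t^2}2v^\top\Gamma v+O(t^4),\qquad \Gamma=\frac{35A}6\sum_i\frac{\alpha_i}{\sqrt{n_i}}\operatorname{diag}(1_{I_i}).$$

Adding the optimality inequalities at $t$ and $-t$ shows that $v^\top\nabla^2f(x)v\ge v^\top\Gamma v\ge0$ on $\mathcal V$.

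The matrix $\Gamma$ is supported on $\operatorname{supp}x$, and $\mathcal V$ has codimension at most $\kappa+2$ in that coordinate subspace. Let $E$ index the $\kappa+2$ largest diagonal entries of $\Gamma$. Cauchy interlacing, (10) and $\kappa+2\le n_i/18$ give

$$A^2\ge\sum_{j\notin E}\Gamma_{jj}^2\ge\Big(\frac{35A}6\Big)^2\sum_i\alpha_i^2\frac{|I_i\setminus E|}{n_i}\ge\Big(\frac{35A}6\Big)^2\cdot\frac59\cdot\frac1{18}>A^2.$$

This contradiction proves that $x$ has at least $2n$ zeros.

*Step 4: one distribution for all losses.* Let $\mathcal X_y$ be the compact set of vectors with at least $2n$ zeros and $\ell_1$ norm at most $\|y\|_1$. For a probability measure $\rho$ on $\mathcal X_y$, put

$$\Phi(\rho,f)=\int(f+P)\,d\rho-f(y)-P(y).$$

Steps 2 and 3 show that $\sup_{f\in\mathcal C}\min_\rho\Phi\le0$. Fan's theorem [19] gives $\min\sup=\sup\min$ for a function that is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in a variable ranging over a convex set. Here $\Phi$ is affine in each variable and weakly continuous in $\rho$. Hence a single measure $\rho_y$ satisfies (8) for every $f\in\mathcal C$.

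The valid pairs $(y,\rho)$ form a closed subset of a compact metric space, so $\rho_y$ can be selected measurably in $y$.

### Combining the cases

A $\lambda$-rule is also a $\lambda'$-rule for every $\lambda'\ge\lambda$. Suppose that $\Lambda<L/17$. If $\Lambda=L\sqrt\gamma$, case (a) applies. Otherwise, if $\gamma\le1/216$, case (c) suffices because $s\le d$. In the remaining case, $\ln(1/\gamma)\le6(1-\gamma)$, so

$$\Lambda\ge\frac{Ad}{6s^{3/2}}\ge\frac L{6\sqrt s}.$$

This forces $s\ge8$, and case (b) gives $\lambda\le276\Lambda$. ∎

## Appendix C: Proof of Theorem 2

If $\Lambda\ge L/17$, return $w^{(0)}$, since $2L\Delta\le34\Lambda\Delta$. Otherwise, take a rule with $\lambda=2310\Lambda$.

Put $P_R(x)=R^2P(x/R)$. The function $x\mapsto R^{-2}F(Rx)$ belongs to $\mathcal C$, so (8) gives

$$\mathbb E(F+P_R)(\mathrm{Drop}_R(y))\le(F+P_R)(y).\tag{11}$$

Suppose that $\|x\|_1\le R\sqrt d$ and $\|y-x\|\le R'-R$. The Lipschitz bound, monotonicity and the bound $P\le\lambda$ on $\mathcal B$ give

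$$P_{R'}(y)\le R'^2P(x/R)+\lambda R'(R'-R)\le P_R(x)+2\lambda(R'^2-R^2).\tag{12}$$

Let $Z_i=(F+P_{R_i})(x_i)$, $g_i=\nabla F(x_i)$ and $\bar\sigma^2=\sigma^2/|\mathcal D|$. Smoothness, unbiasedness of $v_i$, (11) and (12) imply

$$\mathbb EZ_{i+1}\le\mathbb EZ_i-\eta\mathbb E\|g_i\|^2+\frac{L\eta^2}2\mathbb E\|v_i\|^2+2\lambda\mathbb E[R_{i+1}^2-R_i^2].$$

We also have $\mathbb EZ_0\le F(w^{(0)})+\lambda G^2$, $Z_N\ge\inf F$, and $R_N^2\le2G^2+2\eta^2N\sum_i\|v_i\|^2$. Summing over $i$ yields

$$\eta\sum_i\mathbb E\|g_i\|^2\le\Delta+3\lambda G^2+\eta\Big(\frac{L\eta}2+4\lambda\eta N\Big)\sum_i\mathbb E\|v_i\|^2.$$

The bracket is at most $1/2$, and $\mathbb E\|v_i\|^2\le\mathbb E\|g_i\|^2+\bar\sigma^2/B$. Therefore

$$\mathbb E\|\nabla F(\bar w)\|^2\le(\Delta+3\lambda G^2)\Big(\frac{4L}N+32\lambda\Big)+\frac{\bar\sigma^2}B.\tag{13}$$

It remains to choose $N$ and $B$. Put $T'=\lfloor T/M\rfloor$. If $T'=0$, then $(1-\gamma)T<3$, and $w^{(0)}$ satisfies (9). Otherwise $T'\ge(1-\gamma)T/6$, and we set

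$$B=\max\Big\{1,\Big\lceil\sqrt{T'\bar\sigma^2/(L\Delta')}\Big\rceil\Big\}.$$

If $B>T'$, then $L\Delta'\le\sqrt{L\Delta'\bar\sigma^2/T'}$, and $w^{(0)}$ again satisfies (9). If $B\le T'$, take $N=\lfloor T'/B\rfloor\ge T'/(2B)$. Substitution into (13) gives (9). ∎

## Appendix D: Proof of Theorem 3

We construct a convex set of small curvature that no subnet can approach. Four losses will agree away from this set and have no common near-stationary point.

*Step 1: the set.* Fix $R>0$, and put $q=1-\gamma$, $a=R/\sqrt d$ and $\ell=a/(2\ln(1/\gamma))$. Let $h(t)=t$ for $t\le0$ and $h(t)=\ell\tanh(t/\ell)$ for $t\ge0$. This function is concave and $C^2$, with

$$h(t)\le\min\{t,\ell\},\qquad -h''=\frac2\ell h'\sqrt{1-h'}.$$

Define a concave function and a closed convex set by

$$\Sigma(x)=\max_{\tau\in\mathbb R}\Big\{n\tau+\sum_jh(x_j-\tau)\Big\},\qquad \Omega=\{x:\Sigma(x)\ge s\ell+na/2\}.$$

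The derivative of the maximand in $\tau$ decreases from $n$ to $n-d$, so a maximizer exists. At a maximizer, the numbers $z_j=h'(x_j-\tau)\in(0,1]$ sum to $n<d$. Hence the numbers $c_j=-h''(x_j-\tau)\ge0$ are not all zero, and the maximizer is unique. The implicit function theorem shows that $\Sigma$ is $C^2$, with

$$\nabla\Sigma=z,\qquad 0\preceq-\nabla^2\Sigma=\operatorname{diag}(c)-\frac{cc^\top}{\sum_jc_j}\preceq\operatorname{diag}(c).$$

Thus $0<\|\nabla\Sigma\|\le\sqrt n$. The mean of the $1-z_j$ is $q$, so Chebyshev's sum inequality gives

$$\|\nabla^2\Sigma\|_F^2\le\frac4{\ell^2}\sum_jz_j^2(1-z_j)\le\frac{4q}{\ell^2}\|\nabla\Sigma\|^2.\tag{14}$$

Next we show that $a\mathbf 1\in\Omega$. Choosing $\tau=a-\ell\operatorname{artanh}\sqrt q$ gives

$$\Sigma(a\mathbf 1)\ge s\ell+na-n\ell\Big(\operatorname{artanh}\sqrt q-\frac{\sqrt q}{1+\sqrt q}\Big).$$

The bracket equals $\frac12\ln\frac1\gamma+\ln(1+\sqrt q)-\frac{\sqrt q}{1+\sqrt q}$. Since $\ln(1+t)-\frac t{1+t}\le\frac{t^2}2$ for $t\ge0$ and $q\le\ln\frac1\gamma$, it is at most $\ln\frac1\gamma$. The choice of $\ell$ now gives $a\mathbf 1\in\Omega$.

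Let $D(x)=\operatorname{dist}(x,\Omega)$. If $x$ has at least $n$ zeros, then $h(t)\le\min\{t,\ell\}$ gives $\Sigma(x)\le s\ell$. As $\Sigma$ is $\sqrt n$-Lipschitz, every subnet $x$ satisfies

$$D(x)\ge\frac{a\sqrt n}2=\frac{R\sqrt\gamma}2\ge\frac{\Lambda R}{2L}.\tag{15}$$

*Step 2: the distance function.* The boundary of $\Omega$ is $C^2$, with outward unit normal $\omega=-\nabla\Sigma/\|\nabla\Sigma\|$. Its shape operator $\mathsf S=d\omega$ is positive semidefinite, and $\|\mathsf S\|_F\le2\sqrt q/\ell$ by (14).

By convexity, $(p,t)\mapsto p+t\omega(p)$ is a bijection from $\partial\Omega\times(0,\infty)$ onto the complement of $\Omega$. It is $C^1$ with invertible differential, and $\nabla D=\omega(p)$ at the image point. So $D$ is $C^2$ outside $\Omega$. Its Hessian is $\mathsf S(I+D\mathsf S)^{-1}$ on the tangent space and zero in the normal direction. Outside $\Omega$ we therefore have

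$$\|\nabla D\|=1,\qquad\|\nabla^2D\|\le\frac1D,\qquad\|\nabla^2D\|_F\le\frac{4\sqrt s\ln(1/\gamma)}R\le\frac{4A}{\Lambda R}.\tag{16}$$

*Step 3: four losses.* Fix two $C^2$ functions on $[0,\infty)$:

- $\varphi$ vanishes on $[0,1]$, satisfies $0\le\varphi'\le1$, and has $\varphi'=1$ on $[2,\infty)$;
- $\chi$ takes values in $[0,1]$, equals $1$ on $[0,2]$, and vanishes on $[3,\infty)$.

For $\epsilon,r>0$ and $i=0,1,2,3$, define the $C^2$ functions

$$F_i(x)=\epsilon r\Big[\varphi\Big(\frac{D(x)}r\Big)+\chi\Big(\frac{D(x)}r\Big)\cos\Big(\frac{x_1}r+\frac{i\pi}2\Big)\Big].$$

The Hessian of $F_i$ has two parts. One is a bounded multiple of $\epsilon\nabla^2D$, present only where $D\ge r$. The other is a bounded combination of the four outer products of $\nabla D$ and $e_1$, multiplied by $\epsilon/r$. By (16), there is an absolute constant $C_1\ge1$ such that

$$\|\nabla^2F_i\|\le\frac{C_1\epsilon}r,\qquad\|\nabla^2F_i\|_F\le\frac{C_1\epsilon}r+\frac{4C_1A\epsilon}{\Lambda R}.$$

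Put $c_1=1/(400C_1^2)$, and choose

$$\epsilon^2=c_1\min\{L\Delta,\Lambda\Delta+\Lambda^2G^2\},\qquad r=\frac{2C_1\epsilon}L,\qquad R=G+\frac\Delta{2\epsilon},\qquad w^{(0)}=\frac G{\sqrt d}\mathbf 1.$$

Either $\epsilon^2\le2c_1\Lambda\Delta$, in which case $\epsilon\le4c_1\Lambda R$, or $\epsilon\le\sqrt{2c_1}\Lambda G$. In both cases, $\epsilon\le\Lambda R/(14C_1)$. It follows that $F_i\in\mathcal C$. By (15), it also follows that $D(x)>3r$ at every subnet.

Since $a\mathbf 1\in\Omega$, we have $D(w^{(0)})\le R-G$. Since $F_i\ge-\epsilon r$,

$$F_i(w^{(0)})-\inf F_i\le\epsilon(R-G)+2\epsilon r\le\frac\Delta2+4C_1c_1\Delta\le\Delta.$$

Taking $f_k=F_i$ for all $k$, with exact gradients, thus gives four instances that satisfy Assumptions 1–3.

*Step 4: indistinguishability.* The four losses coincide in a neighborhood of every subnet, so the law of $\bar w$ is the same for all of them.

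Where $D(x)\ge2r$, the average of their gradients is $\epsilon\nabla D(x)$, which has norm $\epsilon$. Where $D(x)<2r$, their gradients equal a common vector minus $\epsilon\sin(x_1/r+i\pi/2)e_1$. In either case,

$$\frac14\sum_{i=0}^3\|\nabla F_i(x)\|^2\ge\frac{\epsilon^2}2.$$

Taking the expectation at $x=\bar w$ shows that one of the four instances satisfies the claimed bound with $c=c_1/2$. ∎
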